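# Certifying Optimal k-Sparse GLMs Takes $p^{k-o(k)}$ Worst-Case Time under SETH, Even for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the optimality of a $k$-sparse generalized linear model (GLM) on $p$ features can be certified much faster than by enumerating supports. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that for every $\varepsilon>0$ and every sufficiently large fixed $k$, sparse least squares has no $O(p^{(1-\varepsilon)k})$ algorithm. Earlier SETH-based bounds of this strength excluded the squared loss. Ours holds for well-conditioned designs with entries in $\{0,\pm1\}$ and $p^{O(\log k)}$ samples. With a ridge penalty or a box constraint, it also holds for approximation within a factor $p$ on $k+1$ integer samples. We then consider instances with $O(\log p)$ samples over a fixed alphabet, a ridge penalty, and constant additive accuracy. Here fast matrix multiplication beats enumeration for the Gaussian family, while under SETH no other canonical GLM admits an exponent below $k$. Under nondeterministic SETH, the least squares bound extends to the size of every efficiently checkable branch-and-bound tree.

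## 1 Introduction

A sparse generalized linear model (GLM) explains a response through a few features. When the selected features are to be interpreted, it matters whether some other selection fits better. Settling this requires a certified solution of

$$
P^\star=\min_{\beta\in\mathbb R^p}\Big\{\sum_{i=1}^n \ell\big((X\beta)_i,y_i\big)+\lambda\|\beta\|_2^2\;:\;\|\beta\|_\infty\le M,\ \|\beta\|_0\le k\Big\},\tag{1}
$$

where $X\in\mathbb R^{n\times p}$ is the design, $y$ is the label vector, and $\ell$ is a convex loss.

Liu, Shafiee and Lodi (2025) solve (1) by branch-and-bound (BnB), using a first-order method for the perspective relaxation at each node. Their method makes nodes cheap and certifies instances with tens of thousands of features. It leaves open whether any relaxation, branching rule or other algorithm can guarantee a substantial saving over trying all $\binom pk$ supports.

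For least squares, the known evidence rests on conjectures about weighted cliques and lattices. The corresponding bounds under the Strong Exponential Time Hypothesis (SETH) exclude the Euclidean norm (Gupte and Vaikuntanathan, 2021). The obstacle is that these reductions encode solutions by Boolean coefficients. The squared loss is then a sum of pairwise terms, which cannot directly express a long clause. Unless its weights have size $p^{\Omega(k)}$, such a sum can even be minimized faster than by enumeration (Williams, 2005).

We overcome this obstacle by using the real coefficients to compute. Each selected feature encodes part of a truth assignment. Fitting its coefficient performs one step of a triangular linear solve, and these steps multiply numbers supplied by different features. A single residual then tests all clauses at once. Proofs are collected in Appendix A.

### 1.1 Contributions

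⋄ Under SETH, the worst-case exponent of $p$ for sparse least squares is $k-o(k)$, even for well-conditioned ternary designs with $p^{O(\log k)}$ samples (Theorem 3.1). This is our main result.

⋄ If the condition parameter and the inverse accuracy are $p^{o(1)}$, the exponent for least squares is at most $\omega\lceil k/3\rceil$, where $\omega$ is the matrix multiplication exponent (Theorem 3.4).

⋄ Under SETH, no other canonical GLM admits such a saving. Logistic and Poisson regression have exponent $k$ for every fixed $k\ge2$ (Theorem 3.5 and Corollary 4.1).

⋄ Under nondeterministic SETH, deterministic certificates for least squares take $p^{k-o(k)}$ time to check in the worst case. On the same instances, a randomized checker needs only $p^{k/2+O(1)}$ time after forming the Gram matrix (Section 4.2).

### 1.2 Related Works

**Certifying Sparse GLMs.** Liu, Lodi and Shafiee (2026) obtain linearly convergent node bounds. Liu and Lodi (2026) and Lucas et al. (2026) run BnB on GPUs. Our results concern the total work of any such solver.

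**Fine-Grained Lower Bounds.** The closest work is Gupte and Vaikuntanathan (2021). They rule out better-than-brute-force algorithms for least squares under the weighted $k$-clique conjecture or a closest vector assumption, and for other norms under SETH. Har-Peled et al. (2018) obtain an exponent of about $k/2$ under the $k$-SUM conjecture. Aggarwal and Kumar (2023) prove a barrier to polynomial-time reductions from SAT to the Euclidean closest vector problem. Our reduction produces exponentially many features and falls outside that barrier.

**Arithmetic Encodings.** Williams (2018) and Chen (2018) use Chinese remaindering to turn Boolean orthogonality into integer arithmetic, and then enumerate the accepting values. We borrow both ideas. Chen's encoding has an overhead of $2^{O(\log^* p)}$, which is too large for fixed $k$. We avoid it with class field towers, as in the codes of Lenstra (1986) and Guruswami (2003). We recall that Saha et al. (2026) remove the same overhead with number fields for the furthest pair problem, although we have not consulted that paper. We therefore claim no novelty for Lemma 3.2. The new step is Lemma 3.3, which evaluates the encoded formula with one regression coefficient per block of variables.

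**Other Ingredients.** Computing path sums by linear algebra is classical (Valiant, 1979). Theorem 3.4 combines discretization with the clique method of Nešetřil and Poljak (1985) and Williams (2005). The parity gadget in Theorem 3.5 adapts the lattice gadgets of Aggarwal et al. (2021).

## 2 Problem Formulation

Throughout, the loss, the rational number $\lambda\ge0$ and the bound $M\in\mathbb Q_{>0}\cup\{\infty\}$ are fixed. Running times are for fixed $k$ as $p\to\infty$. Algorithms are deterministic unless stated otherwise. The *squared loss* is $\ell(t,y)=(t-y)^2$.

We state lower bounds for estimating $P^\star$. They apply to every solver that returns a solution with a correspondingly small certified gap.

A $w$-CNF is a conjunction of clauses with at most $w$ literals each. **SETH** asserts that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNFs on $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$ (Impagliazzo and Paturi, 2001). Nondeterministic SETH, or **NSETH**, makes the same assertion about nondeterministic algorithms for unsatisfiability (Carmosino et al., 2016). We use two standard results.

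**Fact 2.1** (Impagliazzo et al., 2001; Calabro et al., 2006). *For every $w$ and $\eta>0$ there is a $\Delta$ with the following property. In time $2^{\eta N}\mathrm{poly}(N)$, a $w$-CNF on $N$ variables can be written as a disjunction of at most $2^{\eta N}$ $w$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

**Fact 2.2** (Williams, 2005). *Assume SETH. For every $k\ge2$ and $\varepsilon>0$ there is a $c$ such that the following problem has no $O(p^{k-\varepsilon})$ algorithm. Given $k$ lists of $p/k$ vectors in $\{0,1\}^h$, with $h\le c\log p$, decide whether one vector can be chosen from each list so that no coordinate equals 1 in all of them.*

When the features are partitioned into $k$ blocks, a *transversal* is a support with exactly one feature in each block. We write $e_j$ for the $j$th unit vector.

## 3 Methodology

We first prove the lower bound for the squared loss. We then identify a regime in which this loss admits a faster algorithm, and show that other losses remain hard there.

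### 3.1 Lower bound for the squared loss

**Theorem 3.1.** *Assume SETH. For every $\varepsilon\in(0,1)$ there are constants $C$ and $k_0$ such that, for every fixed $k\ge k_0$, neither of the following tasks can be performed in time $O(p^{(1-\varepsilon)k})$ for the squared loss.*

*(a) Compute $P^\star$ within additive error 1, given that $X\in\{0,\pm1\}^{n\times p}$ has at most two nonzeros per row, $y\in\{0,1\}^n$, $n\le p^{C\log k}$, and $X^\top X$ has condition number at most 2.*

*(b) For $\lambda>0$ or $M<\infty$, compute a number in $[P^\star,pP^\star]$, given that $n=k+1$ and all data are integers of magnitude at most $p^{C\log k}$.*

Part (a) includes classical best subset selection, where $\lambda=0$ and $M=\infty$. Part (b) extends to that case with $n=p+k+1$, since appending the identity matrix with zero labels simulates $\lambda=1$. The inputs have length $p^{O(\log k)}$. The theorem therefore also excludes running times $g(k)\,p^{(1-\varepsilon)k}$ times a fixed polynomial in the input length, for any function $g$.

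The proof uses two lemmas. The first packs many Boolean products into one integer expression.

Consider an array $u=(u_{ab})_{a\in[D],\,b\in[d]}$ of vectors in $\{0,1\}^h$, whose coordinates we call *slots*. The array is *clean* if there is no row $a$ and slot $c$ with $u_{a1}[c]=\dots=u_{ad}[c]=1$. A *$(d,D)$-code of length $h$* is a map $\mathrm{enc}:\{0,1\}^h\to\mathbb Z$ together with a set $\mathcal A\subseteq\mathbb Z$ such that, for every array,

$$
Z(u):=\sum_{a=1}^D\prod_{b=1}^d\mathrm{enc}(u_{ab})\in\mathcal A\quad\Longleftrightarrow\quad u\text{ is clean}.\tag{2}
$$

**Lemma 3.2.** *For every $d$ there is a $C_d$ such that, for all $D,h\ge2$, there is a $(d,D)$-code of length $h$ with $|\mathrm{enc}|\le D^{C_dh}$. For fixed $d$ and $D$, it can be constructed in time $2^{o(h)}$. Evaluating $\mathrm{enc}$ and testing membership in $\mathcal A$ then take time polynomial in $h$ and the length of the argument.*

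The second lemma turns a formula into regression problems. We split the variables into $k$ blocks and route each clause through the blocks containing its variables. Clauses that visit disjoint sets of blocks may share a slot, so $O(N/k)$ slots suffice. Consequently $Z$ has only $O(N\log k/k)$ bits, and we can afford to try all its accepting values.

**Lemma 3.3.** *Fix $w$ and $\Delta$, and let $\chi=w\Delta$. There is a constant $C_1$ such that the following holds for every fixed $k>\chi$ and all large $N$. Put $p=k2^{\lceil N/(k-\chi)\rceil}$. From a $w$-CNF on $N$ variables, each occurring in at most $\Delta$ clauses, one can compute in time $p^{C_1\log k}$:*

- *an integer $U$ with $p^3\le U\le p^{C_1\log k}$,*
- *a matrix $V\in U^{-1}\mathbb Z^{(k+1)\times p}$ whose columns are partitioned into $k$ blocks,*
- *a list of targets $\mathcal T\subset U^{-1}\mathbb Z^{k+1}$.*

*These have the following properties.*

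*(i) Every column in block $i$ is within Euclidean distance $p^{-3}$ of $e_i$. Every target is within $p^{-3}$ of $e_1+\dots+e_k$.*

*(ii) If the formula is satisfiable, then $V\beta=t$ for some $t\in\mathcal T$ and some $\beta$ supported on a transversal, with $\|\beta\|_\infty\le2$.*

*(iii) Otherwise, $\|V\beta-t\|_2\ge1/(2U)$ for every $t\in\mathcal T$ and every $\beta$ supported on a transversal.*

To deduce Theorem 3.1(b), we scale up these instances. For part (a), we modify their Gram matrix within each block. This leaves transversals unaffected, penalizes all other supports, and makes the matrix diagonally dominant. A ternary design can then realize a multiple of it.

### 3.2 A faster algorithm at moderate accuracy

Let $H=X^\top X+\lambda I$. Suppose we know a rational $\mu>0$ such that every $k\times k$ principal submatrix satisfies $H_S\succeq\mu I$. If $\lambda>0$, we may always take $\mu=\lambda$. Define the condition parameter $\kappa=\max_jH_{jj}/\mu$.

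> **Algorithm 1.** Sparse least squares with accuracy $\delta$
>
> 1. Choose a rational $R_0$ between $\|y\|_2/\sqrt\mu$ and $2\|y\|_2/\sqrt\mu$. Set $R=\min(M,R_0)$ and $g=\lceil4k\sqrt{\kappa/\delta}\rceil$.
> 2. For each $c\in\{-R,-R+R/g,\dots,R\}^k$, expand the objective at $\sum_ac_ae_{j_a}$ into terms that depend on one or two of the indices $j_1,\dots,j_k$.
> 3. Round these terms to the nearest multiples of $\delta\|y\|_2^2/(2k^2)$. Minimize their sum over distinct indices with one $(\min,+)$ matrix product.
> 4. Return the vector with the smallest rounded objective.

**Theorem 3.4.** *For the squared loss, fixed $k\ge3$ and $\delta\in(0,1)$, Algorithm 1 returns a feasible vector with objective at most $P^\star+\delta\|y\|_2^2$. Given $H$, $X^\top y$ and $\|y\|_2^2$, it takes time*
$$(\kappa/\delta)^{k/2+2}\,p^{\omega\lceil k/3\rceil+o(1)},$$
*up to a factor polynomial in the bit length of the numbers.*

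Here $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). The instances of Theorem 3.1(a) can be solved with $\kappa/\delta=p^{O(\log k)}$. Under SETH, the exponent $k/2+2$ therefore cannot be replaced by $o(k/\log k)$.

### 3.3 Lower bound for other losses

Call a loss *non-polynomial* if, for some label $y_0$, the convex function $\varphi=\ell(\cdot,y_0):\mathbb R\to\mathbb R\cup\{\infty\}$ satisfies both conditions below.

- It is finite on an open interval $I\ni0$ and is not a polynomial on $I$.
- It is differentiable and strictly convex near 0, with $\varphi'(0)\ne0$.

Examples are the logistic loss $\log(1+e^{-t})$, the Poisson loss $e^t$, the Gamma loss $2e^{-t}+t$, and the squared hinge loss $\max(0,1-t)^2$.

**Theorem 3.5.** *Assume SETH and fix a non-polynomial loss. For every fixed $k\ge2$ and $\varepsilon>0$, the value $P^\star$ cannot be computed within additive error 1 in time $O(p^{k-\varepsilon})$. This holds even if $n=O(\log p)$, all labels equal $y_0$, and the entries of $X$ belong to a fixed finite set of rationals.*

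Such a loss has a nonzero $k$th finite difference. A constant number of samples can therefore test the parity of $k$ bits, one supplied by each selected feature.

## 4 Consequences for Certification

### 4.1 Which GLMs Beat Enumeration?

A *canonical GLM* has loss $\ell(t,y)=b(t)-yt$. Here $b$ is the cumulant generating function of a nondegenerate probability law and is finite near 0. The labels lie in the support of that law. Gaussian laws give the squared loss, up to affine changes.

**Corollary 4.1.** *Fix $\lambda>0$ and a positive multiple $k$ of 3. Consider computing $P^\star$ within additive error 1 on families of instances with $n=O(\log p)$ and data from a fixed finite set. For the squared loss with rational data, time $p^{\omega k/3+o(1)}$ suffices. Under SETH, for every non-Gaussian canonical GLM and every $\varepsilon>0$, some such family has no $O(p^{k-\varepsilon})$ algorithm.*

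### 4.2 How Large Must a Certificate Be?

A small BnB tree might exist and merely be hard to find. To address this possibility, define a *checker* as a deterministic algorithm that receives an instance, a number $\tau$ and a certificate. It must reject every certificate if $P^\star<\tau$, and accept some certificate if $P^\star\ge\tau+1$.

**Corollary 4.2.** *Assume NSETH. For every $\varepsilon\in(0,1)$ there are $C$ and $k_0$ such that, for every fixed $k\ge k_0$, no checker runs in time $O(p^{(1-\varepsilon)k})$ on the instances described in Theorem 3.1(a).*

Consider any BnB scheme whose bounds, cuts and branching steps can be verified in polynomial time per node, with degree independent of $k$. Each node then costs $p^{O(\log k)}$ to check. Applying the corollary with $\varepsilon/2$ shows that, under NSETH and for large $k$, there are instances on which every tree that closes the absolute gap to 1 has more than $p^{(1-\varepsilon)k}$ nodes.

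Randomized checking avoids this bound, by a direct application of Williams (2016).

**Proposition 4.3.** *Consider the squared loss with integer data. Suppose that $X^\top X$, $X^\top y$, $\|y\|_2^2$ and a rational $\tau$ are given, with $\mathrm{polylog}(p)$ bits per number. There is a randomized verifier running in time $p^{k/2+O(1)}$, where the constant in the exponent is absolute, with the following guarantees. If $P^\star\ge\tau$, it accepts some certificate with probability at least $2/3$. Otherwise it rejects every certificate with probability at least $2/3$.*

## 5 Conclusion

Under SETH, enumeration has the asymptotically optimal exponent for certifying sparse least squares and every other canonical GLM. The Gaussian family differs only in that its hard instances require high accuracy or poor conditioning.

These are conditional worst-case results. The threshold $k_0$ in Theorem 3.1 is large, and we make no practical claim for Algorithm 1. The results do imply that any guarantee explaining the observed speed of BnB must use properties of the data beyond bounded entries and good conditioning.

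## References

Aggarwal, D., Bennett, H., Golovnev, A., and Stephens-Davidowitz, N. Fine-grained hardness of CVP(P): Everything that we can prove (and nothing else). *SODA*, 2021.

Aggarwal, D. and Kumar, R. Why we couldn't prove SETH hardness of the closest vector problem for even norms! *FOCS*, 2023.

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

Alon, N., Galil, Z., and Margalit, O. On the exponent of the all pairs shortest path problem. *JCSS*, 1997.

Banaszczyk, W. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.

Calabro, C., Impagliazzo, R., and Paturi, R. A duality between clause width and clause density for SAT. *CCC*, 2006.

Carmosino, M., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R., and Schneider, S. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *ITCS*, 2016.

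Chen, L. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018.

Golod, E. and Shafarevich, I. On the class field tower. *Izv. Akad. Nauk SSSR*, 1964.

Gupte, A. and Vaikuntanathan, V. The fine-grained hardness of sparse linear regression. arXiv:2106.03131, 2021.

Guruswami, V. Constructions of codes from number fields. *IEEE Trans. Inf. Theory*, 2003.

Har-Peled, S., Indyk, P., and Mahabadi, S. Approximate sparse linear regression. *ICALP*, 2018.

Impagliazzo, R. and Paturi, R. On the complexity of k-SAT. *JCSS*, 2001.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.

Lenstra, H. W. Codes from algebraic number fields. *Mathematics and Computer Science II*, 1986.

Liu, J. and Lodi, A. From sequential nodes to GPU batches: Parallel branch and bound for optimal k-sparse GLMs. arXiv:2605.22188, 2026.

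Liu, J., Lodi, A., and Shafiee, S. GPU-friendly and linearly convergent first-order methods for certifying optimal k-sparse GLMs. arXiv:2603.01306, 2026.

Liu, J., Shafiee, S., and Lodi, A. Scalable first-order method for certifying optimal k-sparse GLMs. *ICML*, 2025.

Lucas, R., Meng, X., and Mazumder, R. A GPU-accelerated nonlinear branch-and-bound framework for sparse linear models. arXiv:2602.04551, 2026.

Marcinkiewicz, J. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.

Nešetřil, J. and Poljak, S. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 1985.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

Saha, B., Xu, Y., and Ye, C. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026 (cited from memory).

Tsfasman, M. and Vlăduţ, S. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J.*, 2002.

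Valiant, L. Completeness classes in algebra. *STOC*, 1979.

Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

Williams, R. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. *CCC*, 2016.

Williams, R. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

Constants in $O(\cdot)$ depend only on $d$, except in running times. We use two published results.

⋄ **Golod–Shafarevich criterion with splitting** (Golod and Shafarevich, 1964; see Tsfasman and Vlăduţ, 2002, and Guruswami, 2003). Let $F$ be a real quadratic field and $\Sigma$ a finite set of its prime ideals. Consider the maximal pro-2 extension of $F$ that is unramified, totally real and completely split at $\Sigma$. If its Galois group has generator rank at least $2+2\sqrt{|\Sigma|+3}$, the extension is infinite.

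⋄ **Transference** (Banaszczyk, 1993). The covering radius of a full-rank lattice in $\mathbb R^m$, multiplied by the length of a shortest nonzero dual vector, is at most $m/2$.

**Step 1: the fields.** Take ten distinct primes $q_1,\dots,q_{10}\equiv1\pmod8$, and let $F=\mathbb Q(\sqrt{q_1\cdots q_{10}})$. Let $\Sigma$ consist of the two primes of $F$ above 2. The genus field $\mathbb Q(\sqrt{q_1},\dots,\sqrt{q_{10}})$ is unramified over $F$, totally real and completely split at 2. Its Galois group over $F$ is $(\mathbb Z/2)^9$, so the criterion applies.

An infinite pro-2 group has open subgroups of every index $2^j$, and unramified extensions preserve the root discriminant. Hence, for every power of two $m\ge2$, there is a totally real field $K$ of degree $m$ in which 2 splits completely and
$$|\mathrm{disc}\,K|=\rho^m,\qquad\rho=\sqrt{q_1\cdots q_{10}}.$$

**Step 2: existence for every $h\ge1$.** Choose such a field with $h\le m\le2h$, and a power of two $q$ with $D<q\le2D$. Complete splitting gives a ring isomorphism
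$$\mathcal O_K/q\mathcal O_K\cong(\mathbb Z/q\mathbb Z)^m.$$

The real embeddings $\sigma_1,\dots,\sigma_m$ identify $\mathcal O_K$ with a lattice in $\mathbb R^m$, whose dual is the inverse different. A nonzero dual element has field norm at least $\rho^{-m}$ in absolute value. By the AM–GM inequality, its length is at least $\sqrt m/\rho$. Transference now shows that $q\mathcal O_K$ has covering radius at most $D\rho\sqrt m$.

For every $v\in\{0,1\}^h$ we can therefore choose $\alpha(v)\in\mathcal O_K$ with residue $(v,0,\dots,0)$ and
$$\sum_i\sigma_i(\alpha(v))^2\le mD^2\rho^2.$$
For an array $u$, put $A(u)=\sum_a\prod_b\alpha(u_{ab})$. In each slot, the residue of $A(u)$ counts the rows consisting entirely of ones. This count is at most $D<q$. Thus $A(u)\in q\mathcal O_K$ exactly when $u$ is clean.

Suppose that $u$ is clean and $u'$ is not. Then $\gamma=A(u)-A(u')$ is a nonzero algebraic integer. Let $r_i$ be the maximum of 1 and the $2dD$ numbers $|\sigma_i(\alpha(u_{ab}))|$ and $|\sigma_i(\alpha(u'_{ab}))|$. With $R^2=1+2dD^3\rho^2$, we have $\sum_ir_i^2\le mR^2$, and hence $\prod_ir_i\le R^m$. Moreover, $|\sigma_i(\gamma)|\le2Dr_i^d$ and $\prod_i|\sigma_i(\gamma)|\ge1$. It follows that
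$$|\sigma_1(\gamma)|\ge\eta:=(2DR^d)^{-m}.$$

Set $B=D\rho\sqrt m+1$ and $T=\lceil3dDB^{d-1}/\eta\rceil$. Let $\mathrm{enc}(v)$ be an integer nearest to $T\sigma_1(\alpha(v))$. For every array,
$$\big|T^{-d}Z(u)-\sigma_1(A(u))\big|\le dDB^{d-1}/T\le\eta/3.$$
So a clean array and an array that is not clean never have the same value of $Z$. Taking $\mathcal A$ to be the set of values of clean arrays gives a code with $|\mathrm{enc}|\le TB=D^{O(h)}$.

**Step 3: efficient construction.** Put $h_0=\lceil\frac12\log_2h\rceil$. By Step 2, there is a code of length $h_0$ whose values are bounded by some integer $E_0=D^{O(h_0)}$. We find one by exhaustive search. There are $(2E_0+1)^{2^{h_0}}$ candidate maps, and each is checked on $2^{dDh_0}$ arrays. For fixed $d$ and $D$, this takes time $2^{O(\sqrt h\log h)}$ and lists the accepting set $\mathcal A_0$.

Split the $h$ slots into $\lceil h/h_0\rceil$ groups of size $h_0$, padding with zeros. Assign to the groups the smallest distinct primes exceeding $2DE_0^d$. Since $h\le4^{h_0}$, these primes are at most $D^{O(h_0)}$.

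Define $\mathrm{enc}(v)$ as the least nonnegative integer that is congruent, modulo each prime, to the short code of the corresponding group. Then $\mathrm{enc}(v)\le D^{O(h)}$. The residue of $Z(u)$ of least absolute value modulo a group's prime equals the short-code sum for that group. Accepting when all these residues belong to $\mathcal A_0$ gives (2). Both encoding and testing take polynomial time. ∎

### A.2 Proof of Lemma 3.3

Constants in exponents depend only on $w$ and $\Delta$. We may assume that every clause is nonempty and contains no variable twice.

**Step 1: blocks, routes and slots.** Greedily color the variables with colors $1,\dots,\chi$ so that the variables of each clause have distinct colors. Cut each color class into blocks of $s=\lceil N/(k-\chi)\rceil$ variables, allowing one smaller block per class. This gives at most $N/s+\chi\le k$ blocks. Add unused variables to obtain exactly $k$ blocks of size $s$, coloring any new blocks arbitrarily. Let the *level* $l(i)$ of block $i$ be its color.

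Put $d=\chi+1$. Add a source $0$ of level 0 and a sink $k+1$ of level $d$. Draw an arc $i\to j$ whenever $l(i)<l(j)$, except from the source to the sink. The number $D$ of source–sink paths satisfies $k\le D\le(k+1)^\chi$.

The *route* of a clause is the source–sink path through exactly the blocks containing its variables. A clause visits at most $w$ blocks, and a block is visited by at most $\Delta s$ clauses. We can thus greedily assign one of $h=w\Delta s$ slots to each clause so that distinct clauses visiting a common block receive distinct slots.

**Step 2: the path sum.** Let $x=(x_1,\dots,x_k)$ be an assignment, with $x_i\in\{0,1\}^s$. For an arc $i\to j$, define $u_{ij}\in\{0,1\}^h$ as follows. Its slot $c$ equals 1 exactly when some clause with slot $c$ uses this arc and either $i=0$ or that clause's literal in block $i$ is false. Thus $u_{ij}$ depends only on $x_i$, and $u_{0j}$ is constant.

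Suppose that slot $c$ equals 1 on every arc of a source–sink path. The clauses responsible for two consecutive arcs visit a common block and have the same slot, so they coincide. The path is therefore the route of a single clause, all of whose literals are false. Conversely, every falsified clause produces such a path and slot.

Take the $(d,D)$-code of Lemma 3.2. Let $E\ge1$ be an integer bound on $|\mathrm{enc}|$ with $E=2^{O(s\log k)}$. Give each arc the weight
$$a_{ij}=\mathrm{enc}(u_{ij})\,\mathrm{enc}(\mathbf 1)^{\,l(j)-l(i)-1},\qquad |a_{ij}|\le E^{\,l(j)-l(i)}.$$
Let $Z(x)$ be the sum, over all source–sink paths, of the product of their arc weights. Each of these $D$ products has exactly $d$ code factors, and the padding vectors $\mathbf 1$ do not affect cleanness. By (2),

$$
Z(x)\in\mathcal A\iff x\text{ satisfies the formula},\qquad |Z(x)|\le DE^d.\tag{3}
$$

**Step 3: the regression instance.** Set
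$$Q=3kp^3DE^d,\qquad U=Q^d,\qquad\theta=E/Q\le\frac1{3kp^3}.$$
For each block $i$ and each $x_i\in\{0,1\}^s$, create the column
$$v_{i,x_i}=e_i-\sum_{j:\,l(j)>l(i)}Q^{\,l(i)-l(j)}a_{ij}(x_i)\,e_j\in\mathbb R^{k+1}.$$
For an integer $Y$, define
$$t_Y=\sum_{j=1}^k\big(1+Q^{-l(j)}a_{0j}\big)e_j-\frac YU\,e_{k+1}.$$
Let $\mathcal T$ contain every $t_Y$ for which $|Y|\le2k\theta U$ and the residue of $Y$ modulo $Q$ in $(-Q/2,Q/2]$ belongs to $\mathcal A$.

All entries lie in $U^{-1}\mathbb Z$, we have $p^3\le U\le p^{O(\log k)}$, and the construction takes time $p^{O(\log k)}$. Each scaled arc weight $Q^{l(i)-l(j)}a_{ij}$ has magnitude at most $\theta$. The distances in (i) are therefore at most $3k\theta\le p^{-3}$.

**Step 4: solving on a transversal.** A transversal $S$ corresponds to an assignment $x$. The first $k$ equations of $V_S\beta=t_Y$ are triangular when ordered by level. Their unique solution satisfies
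$$\hat\beta_j=1+Q^{-l(j)}a_{0j}+\sum_{i\in[k]:\,l(i)<l(j)}Q^{\,l(i)-l(j)}a_{ij}\hat\beta_i.$$
Induction on the level gives $|\hat\beta_j|\le2$. The numbers $\gamma_j=Q^{l(j)}\hat\beta_j$ satisfy
$$\gamma_j=Q^{l(j)}+a_{0j}+\sum_{i\in[k]:\,l(i)<l(j)}a_{ij}\gamma_i.$$
They are integers. Since $l(j)\ge1$, each $\gamma_j$ is congruent modulo $Q$ to the total weight of the paths from the source to $j$. Hence
$$Y(x):=\sum_{i=1}^ka_{i,k+1}\gamma_i\equiv Z(x)\pmod Q,\qquad|Y(x)|\le2k\theta U.$$
Because $Q>2DE^d$, statement (3) shows that $t_{Y(x)}\in\mathcal T$ exactly when $x$ is satisfying. The last coordinate of $V_S\hat\beta-t_Y$ equals
$$\zeta=\frac{Y-Y(x)}U.$$
Taking a satisfying $x$ and $Y=Y(x)$ proves (ii).

If the formula is unsatisfiable, then $|\zeta|\ge1/U$ for every transversal and every listed target. Let $B$ consist of the first $k$ rows of $V_S$, and let $r^\top$ be its last row. By (i), the least singular value of $B$ is at least $1/2$, and $\|r\|_2\le1/2$. For any $z\in\mathbb R^k$,
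$$\|V_S(\hat\beta+z)-t_Y\|_2^2=\|Bz\|_2^2+(r^\top z+\zeta)^2.$$
If $\|z\|_2\ge|\zeta|$, the first term is at least $\zeta^2/4$. Otherwise the second term is. This proves (iii). ∎

### A.3 Proof of Theorem 3.1

We turn each pair $(V,t)$ from Lemma 3.3 into an instance of (1). Fix an integer $m\ge\max(2,2/M)$, and assume that $p$ is large.

**Instances for (a).** Let $\gamma=1/(10p)$ and $b=V^\top t$. Obtain $G$ from $V^\top V$ by replacing every off-diagonal entry within a block by $\gamma$. Define
$$q(\beta)=\beta^\top G\beta-2b^\top\beta+\|t\|_2^2.$$
On vectors supported on a transversal, $q(\beta)=\|V\beta-t\|_2^2$.

By (i), the diagonal entries of $G$ and the entries of $b$ are $1+O(p^{-3})$. The entries of $G$ between different blocks are $O(p^{-3})$, and $\|t\|_2^2=k+O(p^{-3})$. The absolute off-diagonal entries in any row sum to at most $0.1$. By Gershgorin's theorem, the spectrum of $G$ lies in $[0.8,1.2]$.

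Consider a $k$-element set $S$ that is not a transversal, with $n_i$ elements in block $i$. Up to $O(p^{-3})$, the matrix $G_S$ is block diagonal with blocks $(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$. Therefore
$$\min_{\mathrm{supp}\,\beta\subseteq S}q(\beta)=\|t\|_2^2-b_S^\top G_S^{-1}b_S=k-\sum_i\frac{n_i}{1+\gamma(n_i-1)}+O(p^{-3}).$$
Some $n_i$ is at least 2, so this is at least $\gamma-O(p^{-3})\ge1/(4U^2)$. Together with (iii), this shows that $q\ge1/(4U^2)$ on all $k$-sparse vectors when the formula is unsatisfiable.

Put $L=10pU^2$, so that $LG$ and $Lb$ are integral. Create the following samples.

- For each pair $j<j'$, take $Lm^2|G_{jj'}|$ copies of the row $e_j+\mathrm{sgn}(G_{jj'})e_{j'}$, with label 0.
- For each $j$, take $Lm^2\big(G_{jj}-\sum_{j'\ne j}|G_{jj'}|\big)$ copies of the row $e_j$. Give $Lmb_j$ of them label 1 and the rest label 0.

The labeling is possible because $0.8Lm^2\ge1.6Lm\ge Lmb_j>0$. We obtain $X^\top X=Lm^2G$ and $X^\top y=Lmb$. The condition number is at most 2, and $n\le\mathrm{tr}(X^\top X)=p^{O(\log k)}$. Furthermore,
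$$\|X\beta-y\|_2^2=Lq(m\beta)+\tau_0,\qquad\tau_0:=\|y\|_2^2-L\|t\|_2^2.$$

Dividing the vector in (ii) by $m$ gives a feasible point with ridge penalty at most $\lambda k$. Since $L/(4U^2)=2.5p$, we conclude that

$$
\begin{aligned}
\text{satisfiable}&\ \Longrightarrow\ P^\star\le\tau_0+\lambda k\ \text{ for some target},\\
\text{unsatisfiable}&\ \Longrightarrow\ P^\star\ge\tau_0+2.5p\ \text{ for every target}.
\end{aligned}\tag{4}
$$
Estimates with additive error 1 distinguish these cases.

**Instances for (b).** Take the integer data $X=4pUmV$ and $y=4pUt$. If the formula is satisfiable, then $P^\star\le\lambda k$ for some target, as above.

Suppose that the formula is unsatisfiable and that a feasible $\beta$ has objective at most $p^2$. Then $\|V(m\beta)-t\|_2\le1/(4U)$. Since $\lambda>0$ or $M<\infty$, we also have $\|m\beta\|_1=O(p)$.

If $\beta$ used no feature of block $j$, property (i) would make the $j$th coordinate of $V(m\beta)$ of order $O(p^{-2})$, whereas $t_j\ge1-p^{-3}$. This is impossible, so the support of $\beta$ is a transversal. That contradicts (iii). Hence $P^\star>p^2$ for every target. Since $\lambda kp<p^2$ for large $p$, a factor-$p$ approximation distinguishes the cases.

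**Running time.** By SETH, choose $w$ such that satisfiability of $w$-CNFs has no $O(2^{(1-\varepsilon/2)N})$ algorithm. Apply Fact 2.1 with $\eta=\varepsilon/4$. This fixes $\Delta$, $\chi$ and the constant $C$, independently of $k$.

Suppose that either task can be performed in time $O(p^{(1-\varepsilon)k})$. Perform it for every formula in the disjunction and every target. This decides satisfiability in time
$$2^{\varepsilon N/4}\,p^{(1-\varepsilon)k+C_2\log k}\,\mathrm{poly}(N),$$
where $C_2$ does not depend on $k$. Since $p=O(2^{N/(k-\chi)})$, the coefficient of $N$ in the exponent is
$$\frac\varepsilon4+\frac{(1-\varepsilon)k+C_2\log k}{k-\chi}.$$
For all sufficiently large $k$, this is less than $1-\varepsilon/2$, a contradiction. ∎

### A.4 Proof of Theorem 3.4

We may assume $y\ne0$. Let $\beta^\star$ be optimal. Shrinking it toward zero preserves feasibility, so $\beta^{\star\top}H\beta^\star\le y^\top X\beta^\star$. It follows that
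$$0\le P^\star\le\|y\|_2^2-\beta^{\star\top}H\beta^\star.$$
Thus $\|\beta^\star\|_2\le\|y\|_2/\sqrt\mu$, and every coordinate lies in $[-R,R]$.

Choose a $k$-element set $S$ containing the support, and round the coordinates in $S$ to the nearest grid points. Coordinates equal to $\pm M$ do not move. At every other coordinate in $S$, the partial derivative of the objective vanishes. The displacement $z$ therefore increases the objective by
$$z^\top H_Sz\le k\kappa\mu\cdot\frac{kR^2}{4g^2}\le\frac{\delta\|y\|_2^2}{16}.$$

For a fixed grid vector $c$, the objective is $\|y\|_2^2$ plus the terms
$$c_a^2H_{j_aj_a}-2c_a(X^\top y)_{j_a}\quad(a\in[k]),\qquad 2c_ac_{a'}H_{j_aj_{a'}}\quad(a<a').$$
There are at most $k^2$ terms, each of magnitude at most $8\kappa\|y\|_2^2$. Rounding changes their sum by at most $\delta\|y\|_2^2/4$. The returned vector is consequently suboptimal by at most $(1/2+1/16)\delta\|y\|_2^2$. In units of the rounding step, the terms are integers of magnitude $O(\kappa/\delta)$.

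Split the $k$ positions into three groups of size at most $\lceil k/3\rceil$. Form a tripartite graph whose vertices are tuples of distinct features for one group. Join disjoint tuples from different groups. Assign each term to one pair of groups containing its positions, and include it in the corresponding edge weights.

Triangles now correspond to tuples of $k$ distinct features, and their weights are the rounded sums. A minimum-weight triangle is found with one $(\min,+)$ product. For matrices of order $r$ with integer entries bounded by $W$ or infinite, this takes $\tilde O(Wr^{\omega+o(1)})$ time (Alon et al., 1997). Multiplying by the $O((\kappa/\delta)^{k/2})$ choices of $c$ proves the bound. ∎

### A.5 Proof of Theorem 3.5

Constants may depend on $k$, $\varphi$, $\lambda$ and $M$.

**Step 1: anchoring a coefficient.** Choose $t_0\in(0,M)$ such that $\varphi$ is differentiable and strictly convex on a neighborhood of $[-t_0,t_0]$. For a positive integer $m$, put $\psi(t)=(m+1)\varphi(t)+m\varphi(-t)$. Then
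$$\psi'(t)=\varphi'(t)+m\big(\varphi'(t)-\varphi'(-t)\big).$$
For large $m$ we have $\psi'(-t_0)<0<\psi'(t_0)$, while $\psi'(0)\ne0$. Thus $\psi$ has a unique minimizer $t_*$, and $0<|t_*|<t_0$.

**Step 2: a parity test.** For numbers $a_0,a_1$ and a vector $\beta\in\mathbb R^k$, define
$$A_\pm(\beta)=\sum_{\xi\in\{\pm1\}^k:\ \prod_i\xi_i=\pm1}\varphi\Big(a_0\beta_1+a_1\sum_i\xi_i\beta_i\Big).$$
At $\beta=t_*\mathbf 1$, the quantity $A_+-A_-$ is the $k$th central difference of $\varphi$ at $a_0t_*$, with step $2a_1t_*$.

Some such difference with all arguments in $I$ is nonzero. Otherwise the mollifications of $\varphi$ would have zero $k$th derivative, and their limit $\varphi$ would be a polynomial on $I$. By continuity, we may choose $a_0$ and $a_1$ rational.

Hence there are a sign $\sigma$ and constants $c,\nu>0$ such that $A_\pm$ are finite and continuous, and $A_\sigma-A_{-\sigma}\ge c$, on the cube
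$$\mathcal C=\{\beta:\|\beta-t_*\mathbf 1\|_\infty\le\nu\}.$$
We take $\nu<\min(|t_*|,\,t_0-|t_*|)$.

**Step 3: the instance.** Given lists as in Fact 2.2, create one feature per vector and one block per list. Every label is $y_0$.

For each coordinate $r\in[h]$, subset $J\subseteq[k]$ and sign vector $\xi$ with $\prod_i\xi_i=\sigma$, create a *test row*. Its entry at a vector $u$ of list $i$ is
$$a_0\mathbb 1\{i=1\}+a_1\xi_iz,\qquad z=\begin{cases}2u[r]-1,&i\in J,\\1,&i\notin J.\end{cases}$$

Consider a transversal $u_1,\dots,u_k$ with coefficients $\beta\in\mathcal C$. The rows for $(r,J)$ contribute $A_\sigma(\beta)$ if $\prod_{i\in J}(2u_i[r]-1)=1$, and $A_{-\sigma}(\beta)$ otherwise. If all $u_i[r]$ equal 1, the first case holds for every $J$. Otherwise it holds for exactly half of the sets $J$. The total test loss is therefore

$$
2^{k-1}h\,(A_++A_-)(\beta)+2^{k-1}(A_\sigma-A_{-\sigma})(\beta)\,K,\tag{5}
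$$
where $K$ counts the coordinates equal to 1 in all $k$ vectors. Repeat every test row a constant number of times, so that the coefficient of $K$ is at least 5 throughout $\mathcal C$.

For each block, also add $L(m+1)$ copies of its indicator row and $Lm$ copies of the negative of that row. For an arbitrary $\beta\in\mathbb R^p$, these rows contribute $L\sum_i\psi(s_i)$, where $s_i$ is the sum of the coefficients in block $i$.

**Step 4: verification.** Any transversal with coefficients $t_*\mathbf 1$ is feasible and has objective $Lk\psi(t_*)+O(h)$.

Now let $\beta$ be feasible with $\varrho:=\max_i|s_i-t_*|>\nu$. By convexity, the anchoring rows contribute at least $Lk\psi(t_*)+c'L\varrho$, for a constant $c'>0$. For the test rows, use $\varphi(t)\ge\varphi(0)+\varphi'(0)t$. Since $k\ge2$, each $\xi_i$ sums to zero over a parity class. The test rows thus contribute at least $-O(h)(1+|s_1|)\ge-O(h)\varrho$. If $L$ is a sufficiently large constant multiple of $h$, this $\beta$ is worse than the transversals above.

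We may therefore restrict to $\varrho\le\nu$. Every block sum is then nonzero, so the support is a transversal and its coefficients lie in $\mathcal C$. By (5), the objective is $\Phi(\beta)$ plus a multiple of $K$ with coefficient at least 5. The function $\Phi$ depends on the lists only through $h$.

Thus $P^\star=\min_{\mathcal C}\Phi$ if some choice has $K=0$, and $P^\star\ge\min_{\mathcal C}\Phi+5$ otherwise. Lists of zero vectors give an instance of value exactly $\min_{\mathcal C}\Phi$. Estimating both values within error 1 solves the problem in Fact 2.2. Finally, $n=O(h)=O(\log p)$, and all entries come from a fixed finite set of rationals. ∎

### A.6 Proof of Corollary 4.1

For the squared loss, take $\mu=\lambda$. Both $\kappa$ and $\|y\|_2^2$ are $O(\log p)$, and forming the Gram matrix takes $p^{2+o(1)}$ time. Theorem 3.4 with $\delta=1/(2+\|y\|_2^2)$ gives the upper bound.

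For a canonical GLM, $b$ is analytic and strictly convex near 0. Since the law is nondegenerate, its support contains a label $y_0\ne b'(0)$. If $b$ were a polynomial near 0, analytic continuation would make the characteristic function the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), the only nondegenerate laws with this property are Gaussian. Every other canonical GLM therefore has a non-polynomial loss, and Theorem 3.5 applies. ∎

### A.7 Proof of Corollary 4.2

Choose $w$ from NSETH and run the deterministic reduction of Appendix A.3. For each resulting instance, guess a certificate for $\tau=\tau_0+p$ and run the checker.

By (4), all checks can succeed if the original formula is unsatisfiable. If it is satisfiable, at least one check must fail. The time calculation in Appendix A.3 then gives a nondeterministic $O(2^{(1-\varepsilon/2)N})$ algorithm for unsatisfiability, contradicting NSETH. ∎

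### A.8 Proof of Proposition 4.3

Williams (2016) shows that the number of satisfying assignments of a Boolean formula with $v$ variables and size $s$ has a Merlin–Arthur proof verifiable in time $2^{v/2}\mathrm{poly}(v,s)$. It suffices to express $P^\star<\tau$ as the satisfiability of a small formula.

Encode $k$ feature indices with $v=k\lceil\log_2p\rceil$ bits. Consider the statement that the quadratic objective on these features takes a value below $\tau$ on $[-M,M]^k$. By the Tarski–Seidenberg theorem, this is a fixed Boolean combination of polynomial inequalities in $\tau$ and the coefficients of the quadratic.

Integer addition, multiplication and comparison have circuits of logarithmic depth. After clearing denominators, the statement is thus computed by a formula of size $\mathrm{polylog}(p)$ in the bits of these numbers. Each bit depends on at most two feature indices, so it has a lookup formula of size $O(p^2\log p)$.

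Adding the condition that the indices are valid and distinct gives a formula of size $p^{2+o(1)}$. It is unsatisfiable exactly when $P^\star\ge\tau$, and Williams's protocol verifies this in time $p^{k/2+O(1)}$. ∎
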